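# Characterizing the Optimal Robustness of Neural Networks to Weight Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing analyses of worst-case weight perturbation bound the damage done to a given network. They do not say how much perturbation the best network for a task can withstand. We answer this question for entrywise perturbations, measured relative to the largest weight of each layer. We give a necessary and sufficient condition, in terms of the data alone, for the existence of a robust feed-forward network with a non-negative monotone activation. Whenever one exists, a three-layer sigmoidal network is robust at exactly the same radii, and the radii after the second layer play no role. We then determine the price of weight robustness. Classes at $\ell_1$ distance $\delta\ge d^{-1/4}$ in the unit $\ell_1$ ball of $\mathbb R^d$ tolerate input perturbations of order $\delta$, but the best weight radius that can be guaranteed is $\Theta(\delta^2/\log d)$. Finally, we show that fitting $n$ points at a constant weight radius can require $2^{\Omega(n)}$ neurons, whatever the depth.

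## 1 Introduction

The weights used by a deployed network are rarely the ones produced by training. They are rounded for storage, disturbed by hardware, and sometimes altered by an attacker. Tolerance to such changes is also a standard way to define a flat minimum. Tsai, Hsu, Chen and Yu [1] formalized this tolerance through a robust risk: the probability that some entrywise bounded perturbation of the weights misclassifies a random example. They bounded the loss of margin by products of layer norms and derived a generalization bound for the resulting surrogate. Because these products grow with depth, their analysis suggests that only small perturbations can be tolerated.

Bounds for a given network cannot tell whether fragility comes from the analysis, the architecture, or the task. For input perturbations this is understood, since the optimal robust risk has an exact description in terms of the data [7, 8]. This paper gives such a description for weight perturbations and uses it to compare the two kinds of robustness. Our contributions are as follows.

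- **An exact characterization** (Theorem 1, Corollary 1). We determine the least robust risk over all depths, all widths and all continuous non-negative monotone activations. Three layers achieve this infimum with no loss of radius. Two layers do not (Section 4).
- **The price of weight robustness** (Theorems 2 and 3, Corollary 3). For $\delta$-separated data, the optimal worst-case radius is $\delta^2+\delta/\sqrt d$ up to logarithmic factors. It is $\Theta(\delta^2/\log d)$ when $\delta\ge d^{-1/4}$, and two-layer ReLU networks attain this order.
- **Exponential overparameterization** (Theorem 4). Some sets of $n$ points can be classified at radius $1/3$, yet need width $2^{\Omega(n)}$ even at a prescribed smaller radius. This holds at every depth and for every activation in the class above.

## 2 Related Works

### 2.1 Weight Perturbation of a Given Network

We use the per-example, layer-wise threat model of [1]. Weng et al. [2] certify regions of weight space on which a prediction is constant. Evans and Tanner [3] study the smallest perturbation that changes a prediction. Wei and Ma [4] bound generalization through a margin that perturbs all layers, and Madhow and Wang [5] use networks with stable parameters to analyze random interpolators. Hajnal et al. [6] studied Boolean circuits of imprecise threshold gates. To our knowledge, no earlier work characterizes the best radius or robust risk over all networks.

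### 2.2 Optimal Robustness to Input Perturbation

Bhagoji, Cullina and Mittal [7] and Pydi and Jog [8] express the optimal adversarial risk through optimal transport between the classes. Robust memorization of $n$ separated points is possible with size polynomial in $n$ and $d$ [9, 10, 11]. The law of robustness [12] requires about $nd$ parameters. Li et al. [13] obtain size exponential in $d$, using exponentially many points.

### 2.3 Comparison against Related Results and Techniques

Theorem 1 is the counterpart of [7, 8] for weights. For inputs, the obstruction to robustness is a pair of nearby points. For weights, it is a distribution on pairs that may all be far apart. Theorem 4 shows that the polynomial size bounds of [9, 10, 11] have no counterpart for weights.

Several ingredients are classical:

- the three-layer pattern of halfspaces, conjunctions and disjunctions [14];
- decision lists [15], encoded by geometrically growing weights;
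- duplicating neurons to avoid large weights, as in outlier channel splitting [16];
- the $p$-norm potential from online learning [17].

Our hard instances build on the multiplicative martingales that show $L_1$ lacks the Radon–Nikodym property [18]. They also spread mass evenly over many scales, as embezzling states do [19], and one of them uses small-bias sign vectors [20].

## 3 Main Results

Section 3.1 fixes the model. Section 3.2 gives two elementary lemmas, and Section 3.3 uses them to characterize optimal robustness. Section 3.4 compares weight and input robustness, and Section 3.5 treats width. All proofs are in the appendix.

### 3.1 Notation and Preliminaries

**Notation.** We write $[K]=\{1,\dots,K\}$, and $|W|$ for the largest absolute entry of a matrix $W$. An activation $\rho$ is *admissible* if it is continuous, non-negative and non-decreasing. It is *sigmoidal* if also $\rho(-\infty)=0$ and $\rho(+\infty)=1$. ReLU is admissible. The logistic function and the clipped ReLU are sigmoidal.

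**Preliminaries.** A network with $L\ge2$ layers computes
$$z^0=x,\qquad z^k=\rho(W^kz^{k-1}+b^k)\quad(1\le k<L),\qquad f(x)=W^Lz^{L-1}+b^L\in\mathbb R^K.$$
Fix radii $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_L)\in[0,1)^L$. The network is *$\boldsymbol\epsilon$-robust at $(x,y)$* if output $y$ is the unique largest one for every choice of matrices $\hat W^k$ with
$$|\hat W^k-W^k|\le\epsilon_k|W^k|\qquad(k\in[L]).$$
Its *robust risk* $R_{\boldsymbol\epsilon}(f)$ is the probability that it is not robust at $(x,y)\sim\mathcal D$.

This is the adversarial population risk of [1], with two conventions. First, each budget is expressed relative to $|W^k|$. Some normalization is needed to compare networks, because rescaling a ReLU network makes any absolute budget harmless. With ours, uniform $b$-bit quantization of a layer is a perturbation of radius $1/(2^b-1)$. Second, we allow biases and do not perturb them. Our impossibility results therefore also cover the bias-free networks of [1].

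A *data set* is a compact set $S\subset\mathbb R^d\times[K]$, for example a finite one. A *rival pair* $(x,x')$ consists of the inputs of two points of $S$ with different labels. We call $S$ *$\delta$-separated* if all inputs satisfy $\|x\|_1\le1$ and all rival pairs satisfy $\|x-x'\|_1\ge\delta$.

### 3.2 Building Block: Collision and Voting

**Lemma 1 (collision).** *For fixed $z$, the vector $\hat W^kz$ ranges over the whole $\ell_\infty$ ball of radius $\epsilon_k|W^k|\|z\|_1$ around $W^kz$. Consequently, suppose perturbations of the first layer can give a rival pair first-layer outputs $z,z'$ with*
$$\|z-z'\|_1\le\epsilon_2(\|z\|_1+\|z'\|_1).\tag{1}$$
*Then the network fails to be robust at one of the two points.*

Suppose each neuron of a layer is assigned a label. The *voting layer* above it has one unit per class and no bias. Each unit has weight $+1$ from the neurons of its class and $-1$ from the others.

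**Lemma 2 (voting).** *Suppose the neurons have non-negative outputs, which sum to at least $a$ over label $y$ and to at most $b$ over all other labels. After a perturbation of radius $\epsilon<1$, voting unit $y$ has pre-activation at least $(1-\epsilon)a-2b$. Every other unit has pre-activation at most $-(1-\epsilon)a+2b$.*

*Proof*: See Appendix A.1.

### 3.3 General Setting: Optimal Robustness over All Architectures

A *halfspace* is a function $h(x)=w\cdot x-t$ with $\|w\|_\infty\le1$. It is *on* at $x$ if $h(x)>\epsilon_1\|x\|_1$, and *off* at $x$ if $h(x)<-\epsilon_1\|x\|_1$. It *cuts* a pair if it is on at one point and off at the other. It *loads* a pair if it is off at neither point. Define its gain by
$$G_h(x,x')=(1-\epsilon_2)\,\mathbb 1(h\text{ cuts the pair})-2\epsilon_2\,\mathbb 1(h\text{ loads the pair}).$$

**Theorem 1 (exact characterization).** *For a data set $S$ and $\epsilon_1,\epsilon_2\in[0,1)$, the following are equivalent.*

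- *(a) Some network, of any depth and width and with an admissible activation, is $(\epsilon_1,\epsilon_2,0,\dots,0)$-robust on $S$.*
- *(b) Some finite list $H$ of halfspaces, with repetitions allowed, satisfies $\sum_{h\in H}G_h(x,x')>0$ for every rival pair.*
- *(c) For every probability measure $\pi$ on rival pairs, some halfspace $h$ satisfies*
$$(1-\epsilon_2)\,\mathbb P_\pi(h\text{ cuts})>2\epsilon_2\,\mathbb P_\pi(h\text{ loads}).$$
- *(d) For every sigmoidal $\sigma$, every $L\ge3$ and all $\epsilon_3,\dots,\epsilon_L\in[0,1)$, some $L$-layer network with activation $\sigma$ is $(\epsilon_1,\dots,\epsilon_L)$-robust on $S$.*

*Proof*: See Appendices A.2–A.4.

The two terms of the gain come from the two sides of (1). A neuron that cuts a pair passes on a difference that the adversary cannot erase in the first layer. A neuron that loads the pair can be made to fire on both inputs, and then it only enlarges the adversary's reach in the second layer. Theorem 1 says that this balance is the only obstruction.

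The construction in (d) bounds each neuron using only intervals for the preceding layer. Optimal robustness can therefore always be certified by interval bound propagation [21].

**Corollary 1 (optimal robust risk).** *For a distribution $\mathcal D$, let*
$$R^*(\epsilon_1,\epsilon_2)=1-\sup\{\mathcal D(S):S\text{ is a data set satisfying (c)}\}.$$
*Every network with an admissible activation has $R_{\boldsymbol\epsilon}(f)\ge R^*(\epsilon_1,\epsilon_2)$. For any sigmoidal activation and any $\epsilon_3<1$, the infimum of $R_{\boldsymbol\epsilon}(f)$ over three-layer networks equals $R^*(\epsilon_1,\epsilon_2)$.*

**Corollary 2 (unperturbed second layer).** *If $\epsilon_2=0$, the conditions of Theorem 1 hold if and only if $\|x-x'\|_1>\epsilon_1(\|x\|_1+\|x'\|_1)$ for every rival pair.*

*Proof*: See Appendix A.5.

Errors thus need not accumulate with depth. If the second layer is protected, the optimal weight robustness equals the optimal robustness to input perturbations of $\ell_1$ size $\epsilon_1\|x\|_1$. We show next that this equality fails once both of the first two layers are perturbed.

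### 3.4 The Price of Weight Robustness

**Theorem 2 (achievable radius).** *Let $d\ge3$ and $0<\delta\le2$, and let $S$ be $\delta$-separated.*

- *(i) For $\epsilon_1=\delta^2/(60\ln d)$ and any $\epsilon_2<1$, some two-layer ReLU network is robust on $S$.*
- *(ii) For $\epsilon_1=\epsilon_2=\delta/(10\sqrt d)$, the conditions of Theorem 1 hold.*

*Proof*: See Appendix B.1.

**Theorem 3 (limit for every architecture).** *Let $0<\delta\le1/12$, $\Gamma\ge2$, $\kappa\ge1$ and $d\ge8\kappa\Gamma^2$. There is a distribution on a finite $\delta$-separated data set, with two equally likely labels, that has the following property. If $\epsilon_2>0$ and*
$$\epsilon_1\ge\frac{1152\,\delta^2}{\ln\Gamma}+68\,\delta\,\Gamma\sqrt{\kappa/d},$$
*then every network, of any depth and width and with any activation whatsoever, satisfies*
$$R_{\boldsymbol\epsilon}(f)\ge\frac12-\frac{4e^{-\kappa}}{\epsilon_2}.$$

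*Proof*: See Appendix B.2.

In this distribution, each point is close to the average of its rivals, and every fixed neuron takes almost the same value on most of them. A few neurons may separate a given pair, but the activity of all the others hides them from the second layer.

Let $\epsilon^*(\delta,d)$ be the supremum of those $\epsilon$ for which every $\delta$-separated data set admits a robust network with an admissible activation and all radii equal to $\epsilon$.

**Corollary 3 (optimal radius).** *There are absolute constants $c,C>0$ such that, for $d\ge3$ and $0<\delta\le1/12$,*
$$c\left(\frac{\delta^2}{\ln d}+\frac{\delta}{\sqrt d}\right)\le\epsilon^*(\delta,d)\le C\left(\delta^2+\delta\sqrt{\frac{\ln(d/\delta)}{d}}\right).$$
*If moreover $\delta\ge d^{-1/4}$, then $\epsilon^*(\delta,d)=\Theta(\delta^2/\ln d)$.*

*Proof*: See Appendix B.3.

For $\delta\ge d^{-1/4}$ the transition is abrupt. When $\epsilon_1\le\delta^2/(60\ln d)$, the second layer can tolerate any radius below $1$. When $\epsilon_1\ge C\delta^2/\ln d$, there are data on which a robust risk of $1/4$ requires $\epsilon_2\le16\exp(-d^{1/8})$. Single-layer analysis cannot detect this, since the first layer alone tolerates every radius below $\delta/2$.

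### 3.5 The Width Required for Robustness

The networks above may be very wide. This cannot be avoided, even by adding depth or accepting a much smaller radius.

**Theorem 4 (exponential width).** *For every $0<\epsilon\le1/3$ there are $c_\epsilon,C_\epsilon>0$ with the following property. For all large $n$, there is a two-class data set of at most $n$ points, in dimension $d\le C_\epsilon\ln n$, such that:*

- *(i) for $\epsilon_1=1/3$ and any $\epsilon_2<1$, some two-layer ReLU network is robust on it;*
- *(ii) every network with an admissible activation that is robust on it with $\epsilon_1,\epsilon_2\ge\epsilon$ has at least $2^{c_\epsilon n}$ neurons in its first layer.*

*Proof*: See Appendix C.

This width is doubly exponential in the dimension. The data are the states of a random process whose label alternates with time. Along the process, a neuron that has switched on usually stays active for many steps. At each step, newly activated neurons must make up a fixed fraction of those already active. The total activity therefore grows geometrically.

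## 4 Validation on an Exactly Solvable Example

Give $\pm e_1$ one label and $\pm e_2$ another, and let $1/2\le\epsilon_1<1$. There are four rival pairs. We show that a robust network exists exactly when $\epsilon_2<1/2$, and that it never has two layers.

**Sufficiency.** Of the four halfspaces $\pm x_1\pm x_2$, two cut any given rival pair and one loads it. Their total gain is $2-4\epsilon_2$, so (b) holds when $\epsilon_2<1/2$.

**Necessity.** Suppose $h(x)=w\cdot x-t$ cuts some pair. By symmetry, assume it is on at $e_1$ and off at $e_2$. This forces $|t|<1-\epsilon_1\le\epsilon_1$. Since $h(-x)=-h(x)-2t$, it is not off at $-e_2$ and not on at $-e_1$. Hence it loads at least one pair and cuts at most two. For $\epsilon_2\ge1/2$, the uniform measure violates (c).

**Two layers fail.** For a first-layer row $w$ normalized by $|W^1|$, the adversary can move the values $\pm w_1$ and $\pm w_2$ to $\pm(|w_1|+|w_2|)/2$. Doing this for every row gives $z(e_1)+z(-e_1)=z(e_2)+z(-e_2)$. No affine output layer then separates the classes, even if $\epsilon_2=0$. The depth three in Theorem 1 is therefore optimal.

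## 5 Conclusion

We characterized the optimal robust risk under entrywise weight perturbations. It is determined by the first two radii and achieved at depth three. The optimal radius can be quadratically smaller than the optimal input radius, and a constant radius can require exponential width.

The results concern layered networks without skip connections or normalization, and they concern the existence of robust networks rather than their training. Two questions remain open here. One is whether ReLU networks come within a constant factor of the optimal radius on every data set. The other is which radius polynomial width can guarantee.

# Appendix

## A Exact Characterization

### A.1 Proof of Lemmas 1 and 2

The containment in Lemma 1 is Hölder's inequality. Conversely, adding $s\,\epsilon_k|W^k|\operatorname{sgn}(z)$ to a row, with $s\in[-1,1]$, shifts that row's value by $s\,\epsilon_k|W^k|\|z\|_1$. The rows can be treated independently, so the whole ball is reached.

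Under (1),
$$\|W^2z-W^2z'\|_\infty\le|W^2|\,\|z-z'\|_1\le\epsilon_2|W^2|(\|z\|_1+\|z'\|_1).$$
The two balls therefore meet, and both inputs can be given the same second-layer pre-activation. With later layers unperturbed they get the same output, which cannot be correct for both labels.

For Lemma 2, note that each perturbed weight keeps its sign and has magnitude in $[1-\epsilon,2]$. ∎

### A.2 From a Network to Halfspaces: (a) ⇒ (b)

If there is no rival pair, all four conditions hold trivially, so assume there is one. Then $\lambda=|W^1|>0$, since otherwise the network is constant. Let $m$ be the width of the first layer. Write its $j$-th neuron as $\phi(g_j(x))$, where
$$\phi(u)=\rho(\lambda u),\qquad g_j(x)=w_j\cdot x+c_j,\qquad\|w_j\|_\infty\le1.$$

Fix a rival pair. By Lemma 1 and continuity, on input $x$ the adversary can independently set neuron $j$ to any value between
$$l_j=\phi(g_j(x)-\epsilon_1\|x\|_1)\quad\text{and}\quad u_j=\phi(g_j(x)+\epsilon_1\|x\|_1).$$
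Define $l'_j,u'_j$ in the same way for $x'$, and put
$$a_j=\min(u_j,u'_j),\qquad\Delta_j=(l_j-u'_j)_++(l'_j-u_j)_+.$$
At most one of the two terms of $\Delta_j$ is nonzero. The attainable values $z_j=\max(l_j,a_j)$ and $z'_j=\max(l'_j,a_j)$ satisfy $|z_j-z'_j|=\Delta_j$ and $z_j+z'_j=2a_j+\Delta_j$. Since (1) must fail,
$$\sum_{j=1}^m\big[(1-\epsilon_2)\Delta_j-2\epsilon_2a_j\big]>0.$$
The left side is continuous on the compact set of rival pairs, so it is at least some $\gamma>0$.

Let $\tau=\gamma/(2m)$, and let $U$ bound every $u_j$ on $S$. For each positive multiple of $\tau$ that is at most $U$ and lies in the range of $\phi$, choose one preimage. Let $\Theta$ be the finite set of chosen preimages, and take
$$H=(g_j-\theta)_{j\in[m],\ \theta\in\Theta}.\tag{2}$$

If $g_j-\theta$ loads the pair, then $\phi(\theta)\le a_j$. This holds for at most $a_j/\tau$ values of $\theta$.

If $u'_j<\phi(\theta)<l_j$, then $g_j-\theta$ is on at $x$ and off at $x'$. The interval $(u'_j,l_j)$ lies in $(0,U]$ and in the range of $\phi$. The same holds with $x$ and $x'$ exchanged. Hence at least $\Delta_j/\tau-1$ values of $\theta$ give a cut.

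Summing over $j$ gives $\tau\sum_{h\in H}G_h(x,x')\ge\gamma-m\tau>0$. ∎

### A.3 Duality: (b) ⇔ (c)

Condition (c) says that $\int G_h\,d\pi>0$ for some $h$. It follows from (b) by integration.

Now assume (c). The pairs cut by $h$ form an open set, and the pairs loaded by $h$ form a closed set. So $G_h$ is bounded and lower semicontinuous, and $\{\pi:\int G_h\,d\pi>0\}$ is weakly open. These sets cover the weakly compact space of probability measures on rival pairs. Hence finitely many halfspaces $h_1,\dots,h_N$ suffice in (c).

The vector $(G_{h_1},\dots,G_{h_N})$ takes finitely many values on rival pairs. By the minimax theorem for finite games, some convex combination of the $G_{h_i}$ is positive on every rival pair. We may take its coefficients rational. Clearing denominators gives (b). ∎

### A.4 From Halfspaces to a Network: (b) ⇒ (d) ⇒ (a)

**Prototypes.** For each $(p,y)\in S$, choose a closed ball $V_p$ of positive radius around $p$ with the following property: every $h\in H$ that is on (respectively off) at $p$ is on (respectively off) throughout $V_p$. By compactness, finitely many of the sets $V_p\times\{y\}$ cover $S$. Call their labeled centers *prototypes*.

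Let $B_p\subset[0,1]^H$ be the box in which $z_h=1$ if $h$ is on at $p$, $z_h=0$ if $h$ is off at $p$, and $z_h$ is unrestricted otherwise. Let $\gamma>0$ be the minimum of $\sum_hG_h$ over rival pairs of prototypes.

**First layer.** Use the neurons $\sigma(Mh(x))$ for $h\in H$. Since $|W^1|\le M$, a perturbation shifts $h(x)$ by at most $\epsilon_1\|x\|_1$. As $M\to\infty$, the distance from the perturbed output to $B_p$ therefore tends to zero, uniformly over $x\in V_p$ and over perturbations.

**Second layer.** For each prototype $p$, let $v^p_h=1$ if $h$ is on at $p$, let $v^p_h=-1$ if $h$ is off at $p$, and let $v^p_h=\epsilon_2$ otherwise. Let $n_p$ be the number of halfspaces that are on at $p$. Suppose $\|\hat v-v^p\|_\infty\le\epsilon_2$. Then
$$\hat v\cdot z\ge(1-\epsilon_2)n_p\qquad\text{for }z\in B_p.\tag{3}$$

For a rival prototype $p'$ and $z\in B_{p'}$, the term $\hat v_hz_h$ is at most the corresponding entry below.

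| | on at $p'$ | neither at $p'$ | off at $p'$ |
|---|---|---|---|
| on at $p$ | $1+\epsilon_2$ | $1+\epsilon_2$ | $0$ |
| neither at $p$ | $2\epsilon_2$ | $2\epsilon_2$ | $0$ |
| off at $p$ | $-(1-\epsilon_2)$ | $0$ | $0$ |

Every entry equals $(1-\epsilon_2)\mathbb 1(h\text{ is on at }p)-G_h(p,p')$. Therefore
$$\hat v\cdot z\le(1-\epsilon_2)n_p-\gamma\qquad\text{for }z\in B_{p'}.\tag{4}$$

Fix $M$ so large that (3) and (4) hold up to an error of $\gamma/4$ for the actual first-layer outputs. For each prototype $p$, use the neuron
$$\sigma\big(M'(v^p\cdot z-(1-\epsilon_2)n_p+\gamma/2)\big),$$
and assign it the label of $p$. Since $|W^2|\le M'$, all allowed perturbations are covered by (3) and (4).

Fix $0<\eta<\min_k(1-\epsilon_k)/4$. For large $M'$, the following holds at every $(x,y)\in S$ under every perturbation: some neuron with label $y$ outputs at least $1/2$, and the neurons with other labels output at most $\eta$ in total.

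**Later layers.** Use voting layers multiplied by a large constant. Since $(1-\epsilon_k)/2-2\eta>0$, Lemma 2 shows that each hidden voting layer reproduces the property just stated. It also shows that $y$ is the only positive output of the last layer. This proves (d), and (d) trivially implies (a). ∎

### A.5 Proof of Corollaries 1 and 2

The set where a continuous network is robust is open, because the set of perturbations is compact. Its probability is therefore the supremum of the probabilities of its compact subsets. Each such subset satisfies (a), and hence (c). This gives $R_{\boldsymbol\epsilon}(f)\ge R^*$. The matching upper bound on the infimum follows from (d).

For Corollary 2, some halfspace cuts $(x,x')$ if and only if $\|x-x'\|_1>\epsilon_1(\|x\|_1+\|x'\|_1)$. Necessity is Hölder's inequality, and for sufficiency take $w=\operatorname{sgn}(x-x')$. When $\epsilon_2=0$, condition (b) says that finitely many halfspaces together cut all rival pairs. Cutting is an open condition, so compactness finishes the proof. ∎

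## B Optimal Radius for Separated Data

### B.1 Proof of Theorem 2

**Part (i).** Write $\epsilon=\epsilon_1$, $p=1+1/\ln d\le2$ and $\Phi(x)=\frac12\|x\|_p^2$. We use the uniform convexity inequality for $1<p\le2$ [22]:
$$\Phi(x)\ge\Phi(a)+\nabla\Phi(a)\cdot(x-a)+\tfrac{p-1}{2}\|x-a\|_p^2.$$
On the unit $\ell_1$ ball we have $\|\nabla\Phi(a)\|_\infty\le\|a\|_p\le1$, so $\Phi$ is 1-Lipschitz there in $\ell_1$. Also $\|v\|_1\le d^{1-1/p}\|v\|_p\le e\|v\|_p$. Since $2e^2<15$, every rival pair $(x,a)$ satisfies
$$\nabla\Phi(a)\cdot(x-a)\le\Phi(x)-\Phi(a)-4\epsilon.\tag{5}$$

Choose labeled points $a_1,\dots,a_n$ of $S$ such that every point of $S$ is within $\ell_1$ distance $\epsilon/2$ of some $a_i$ with the same label. Order them so that $\Phi(a_1)\le\dots\le\Phi(a_n)$. For an integer $N\ge2$, the hidden layer contains $N^i$ copies of
$$\operatorname{ReLU}\big(\nabla\Phi(a_i)\cdot(x-a_i)+2\epsilon\big),$$
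each carrying the label of $a_i$. The output layer is the voting layer.

Let $x$ be within $\epsilon/2$ of $a_i$ and have the same label. A perturbation shifts each hidden pre-activation by at most $\epsilon$. There are three cases.

- Each copy of neuron $i$ outputs at least $2\epsilon-\epsilon/2-\epsilon=\epsilon/2$.
- If $j>i$ and $a_j$ has another label, then $\Phi(x)-\Phi(a_j)\le\epsilon/2$. By (5), its pre-activation is at most $\epsilon/2-4\epsilon+2\epsilon+\epsilon<0$.
- Every neuron outputs at most $2+3\epsilon\le3$, so those with $j<i$ contribute at most $6N^{i-1}$ in total.

Lemma 2 gives robustness once $N>24/((1-\epsilon_2)\epsilon)$.

If all inputs are probability vectors, the biases can be removed. Each bias has magnitude at most $1$, so it can be added to every entry of its row, and the resulting network is robust with first radius $\epsilon/2$.

**Part (ii).** Let $\epsilon=\delta/(10\sqrt d)<1/5$. Draw $w$ uniformly from $\{\pm1\}^d$ and $t$ uniformly from $[-1,1]$. Khintchine's inequality [23] states that $\mathbb E|w\cdot v|\ge\|v\|_2/\sqrt2$. For a rival pair it gives $\mathbb E|w\cdot(x-x')|\ge\delta/\sqrt{2d}\ge7\epsilon$.

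Both $w\cdot x$ and $w\cdot x'$ lie in $[-1,1]$, so the pair is cut with probability at least $(7\epsilon-2\epsilon)/2$. Hence
$$\mathbb E\,G_h(x,x')\ge\tfrac52\epsilon(1-\epsilon)-2\epsilon>0.$$
Averaging over $\pi$ gives (c). ∎

### B.2 Proof of Theorem 3

We use Hoeffding's inequality. A sum of $d$ independent variables, each confined to an interval of length $\ell$, exceeds its mean by $t$ with probability at most $\exp(-2t^2/(d\ell^2))$.

**One coordinate.** Put $\beta=12\delta$, $r=1+\beta\le2$ and $J=\lfloor\ln\Gamma/\ln r\rfloor\ge1$. Then $r^J\le\Gamma$ and $J\ge\ln\Gamma/(2\beta)$. Draw $I\in\{0,\dots,J-1\}$ with $\mathbb P(I=i)=r^{-i}/Z$, where $Z$ is the normalizing constant. Of the two numbers $r^I$ and $r^{I+1}$, let $\xi$ be the one with even exponent and $\xi'$ the one with odd exponent.

Both lie in $[1,\Gamma]$, and $|\xi-\xi'|\le\beta\Gamma$. Both have mean in $[\mu,2\mu]$, where $\mu=\mathbb E\,r^I=J/Z\ge1$.

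Let $D(\xi)=\mathbb E[\xi'-\xi\mid\xi]$. The product $\mathbb P(I=i)(r^{i+1}-r^i)=\beta/Z$ does not depend on $i$. The upward and downward contributions to $D$ therefore cancel at every level except $1$ and $r^J$. Thus
$$\mathbb E|D(\xi)|\le2\beta/Z=2\beta\mu/J.$$
The same bound holds with $\xi$ and $\xi'$ exchanged.

**The distribution.** Let $(X,X')$ consist of $d$ independent copies of $(\xi,\xi')$. Put $s=\Gamma\sqrt{2\kappa/d}\le1/2$. Call $X$ *typical* if
$$\mu d/2\le\|X\|_1\le3\mu d\qquad\text{and}\qquad\sum_i|D(X_i)|\le\beta\mu d\,(2/J+s).$$
Define typicality of $X'$ symmetrically. Apply Hoeffding's inequality with deviation $sd$ for the norm and $\beta sd$ for the last sum. Each vector is atypical with probability at most $3e^{-4\kappa}$, so both are typical with probability at least $1/2$.

Set $x=X/(3\mu d)$ and $x'=X'/(3\mu d)$. To sample from $\mathcal D$, condition on both vectors being typical, and output $(x,1)$ or $(x',2)$ with equal probability. All inputs have norm in $[1/6,1]$.

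Any two inputs with different labels differ in every coordinate by a factor of at least $r$. Their distance is therefore at least $(1-1/r)/6\ge\beta/12=\delta$.

**A fixed neuron rarely separates the pair.** Until the last step, probabilities refer to the unconditioned pair. Put $\theta=2\beta\mu d(1/J+s)$. The hypothesis on $\epsilon_1$ gives $\epsilon_1\ge4\beta(1/J+s)$, that is,
$$\theta/(3\mu d)\le\epsilon_1/6.\tag{6}$$

Fix a typical $X$ and a vector $w\in[-1,1]^d$. Given $X$, the terms $w_i(X'_i-X_i)$ are independent and lie in intervals of length $2\beta\Gamma$. The mean of their sum has magnitude at most $\sum_i|D(X_i)|$. Hoeffding's inequality with deviation $\beta sd$ gives
$$\mathbb P\big(|w\cdot(X'-X)|>\theta\mid X\big)\le2e^{-\kappa}.\tag{7}$$

**The attack.** We may assume $W^1\ne0$, since a constant network has risk at least $1/2$. Let $w_j$ be the rows of $W^1/|W^1|$, and let $\zeta,\zeta'$ be the unperturbed first-layer outputs on $x,x'$. Put
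$$E=\{j:|w_j\cdot(X-X')|>\theta\}.$$
The vector $\zeta$ depends only on $X$. For typical $X$, (7) and Markov's inequality show that
$$\sum_{j\in E}|\zeta_j|\le\epsilon_2\|\zeta\|_1\tag{8}$$
fails with conditional probability at most $2e^{-\kappa}/\epsilon_2$. The same holds for $\zeta'$, given a typical $X'$.

Suppose both vectors are typical and both versions of (8) hold. By (6) and Lemma 1, for $j\notin E$ the adversary can move either input's pre-activation onto the other's. It moves the one whose output has the smaller magnitude, and it leaves the neurons in $E$ unchanged. The resulting outputs $z,z'$ agree outside $E$, and their norms have not decreased. Hence
$$\|z-z'\|_1\le\sum_{j\in E}(|\zeta_j|+|\zeta'_j|)\le\epsilon_2(\|z\|_1+\|z'\|_1).$$

By Lemma 1, the network is not robust at one of the two points. Conditioned on both vectors being typical, this happens with probability at least $1-8e^{-\kappa}/\epsilon_2$. The robust risk is at least half of that. ∎

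### B.3 Proof of Corollary 3

The lower bound is Theorem 2.

For the general upper bound, take $\Gamma=2$ and $\kappa=\ln(d/\delta)$. If $d\ge32\kappa$, apply Theorem 3 with all radii equal to
$$\epsilon=1152\,\delta^2/\ln2+136\,\delta\sqrt{\kappa/d}.$$
We may assume $\epsilon<1$. The risk is positive because $4e^{-\kappa}/\epsilon<1/2$. If $d<32\kappa$, apply Corollary 2 to two unit vectors at distance $\delta$. This gives $\epsilon^*\le\delta/2\le3\delta\sqrt{\kappa/d}$.

Now let $\delta\ge d^{-1/4}$, so that $d\ge12^4$. The choice $\Gamma=\kappa=d^{1/8}$ satisfies the hypotheses of Theorem 3, and
$$\delta\,\Gamma\sqrt{\kappa/d}=\delta d^{-5/16}\le\delta^2d^{-1/16}=O(\delta^2/\ln d).$$
Hence $\epsilon_1\ge C\delta^2/\ln d$ forces a risk of at least $1/2-4\exp(-d^{1/8})/\epsilon_2$. For $\epsilon_2=C\delta^2/\ln d\ge C/(\sqrt d\ln d)$, this is positive once the absolute constant $C$ is large enough. ∎

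## C Lower Bound on Width

### C.1 The Data Set

Put $J=\lceil40/\epsilon^2\rceil$, $Q=J^2$ and $r=\lfloor n/Q^J\rfloor-1$. For each time $t\in\{1-J,\dots,r\}$, choose a family $F_t$ of $Q$ vectors in $\{\pm1\}^d$. Products of vectors are taken entrywise.

We require that every product of between $1$ and $J+1$ distinct members of these families has average entry at most $2^{-J}/(10Q)$ in magnitude. There are $n^{O_\epsilon(1)}$ such products. By Hoeffding's inequality and a union bound, independent random vectors meet the requirement with positive probability for some $d=O_\epsilon(\ln n)$. Fix such families.

Draw $\chi_t$ uniformly from $F_t$, independently over $t$. For $0\le t\le r$ and $0\le j\le J$, define the non-negative vectors
$$u_{t,j}=\frac1d\prod_{i=0}^{j-1}(\mathbf 1+\chi_{t-i}),\qquad x_t=\frac1J\sum_{j=1}^Ju_{t,j},\qquad\nu_t=\frac1J\sum_{j=0}^{J-1}u_{t,j}.$$
The data set consists of all possible values of $x_0,\dots,x_r$, labeled by the parity of $t$. It has at most $(r+1)Q^J\le n$ points. Each possible value of $x_t$ has probability at least $Q^{-J}$.

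Expanding the product into at most $2^J$ terms gives
$$\big|\|u_{t,j}\|_1-1\big|\le\frac1{10Q},\qquad|\psi\cdot u_{t,j}|\le\frac1{10Q}.\tag{9}$$
Here $\psi$ is any member of a family later than $t$. If $j<J$, it may also be a product of two distinct such members. In particular, $0.9\le\|x_t\|_1\le1.1$.

### C.2 Proof of Part (i)

For each $0\le t\le r$ and $\psi\in F_t$, use $N^t$ copies of $\operatorname{ReLU}(\psi\cdot x-1/2)$, labeled by the parity of $t$. Follow them by a voting layer. On input $x_t$, with $\epsilon_1=1/3$, there are three cases.

- Since $\chi_t(\mathbf 1+\chi_t)=\mathbf 1+\chi_t$, we have $\chi_t\cdot x_t=\|x_t\|_1$. Each copy of the neuron for $\chi_t$ outputs at least $\frac23(0.9)-\frac12=0.1$.
- By (9), neurons of later times have pre-activation at most $0.1+\frac{1.1}3-\frac12<0$.
- Every neuron outputs at most $1$, so earlier times contribute at most $2QN^{t-1}$ in total.

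The remaining neurons of time $t$ carry the correct label. Lemma 2 gives robustness once $N>40Q/(1-\epsilon_2)$. ∎

### C.3 Proof of Part (ii)

We may assume $\epsilon_1=\epsilon_2=\epsilon$. Let $m$ be the width of the first layer, and let $H$ be the list (2) from Appendix A.2.

**Step 1: every halfspace moves slowly.** Since $x_{t+1}=(\mathbf 1+\chi_{t+1})\nu_t$, we have
$$x_{t+1}-x_t=\chi_{t+1}\nu_t+(u_{t,0}-u_{t,J})/J.$$
Condition on the past up to time $t$, and consider the form $\langle a,b\rangle=\sum_i(\nu_t)_ia_ib_i$. By (9), the Gram matrix of $F_{t+1}$ under this form has absolute row sums at most $1.1$, and hence operator norm at most $1.1$. For $\|w\|_\infty\le1$, it follows that
$$\sum_{\psi\in F_{t+1}}\langle w,\psi\rangle^2\le1.1\,\langle w,w\rangle\le1.1^2.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\big[\,|w\cdot(x_{t+1}-x_t)|\ \big|\ \text{past}\big]\le\frac{1.1}{\sqrt Q}+\frac{2.2}J=\frac{3.3}J.$$

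Put $\alpha=0.9\epsilon$, $q=\epsilon/10$ and $T=\lceil4/\epsilon\rceil$. Then $3.3/(J\alpha)\le q$ and $Tq\le1/2$. Markov's inequality gives, for every halfspace $h$,
$$\mathbb P\Big(\sum_{s=t}^{t+i-1}|h(x_{s+1})-h(x_s)|\ge\alpha\ \Big|\ \text{past up to }t\Big)\le iq.\tag{10}$$
On the data, being on implies $h>\alpha$, and being off implies $h<-\alpha$.

**Step 2: activity grows geometrically.** Define
$$A_t=\mathbb E\,\#\{h\in H:h(x_t)>0\},\qquad B_t=\mathbb E\,\#\{h\in H:h\text{ is off at }x_{t-1}\text{ and on at }x_t\}.$$

The pair $(x_t,x_{t+1})$ is always a rival pair. Its total gain is positive, so its number of cuts is at least $1$ and at least $2\epsilon$ times its number of loads. By (10), the expected number of cuts is at most $B_{t+1}+qA_t$, and the expected number of loads is at least $(1-q)A_t$. Therefore
$$B_{t+1}\ge\big(2\epsilon(1-q)-q\big)A_t\ge\epsilon A_t.\tag{11}$$
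Together with $B_{t+1}+qA_t\ge1$, this also shows that $B_{t+1}>0$.

Fix $h$ and $t$. For $\max(1,t-T+1)\le s\le t$, consider the event that $h$ is off at $x_{s-1}$, on at $x_s$, and positive at all of $x_s,\dots,x_t$. These events are disjoint for different $s$. By (10), the third requirement has conditional probability at least $1/2$ given the first two. Summing over $h$ and $s$ gives $A_t\ge\frac12\sum_sB_s$. With (11),
$$B_{t+1}\ge\frac\epsilon2\sum_{s=\max(1,\,t-T+1)}^{t}B_s.$$

For $t\ge1$, this gives $B_{t+i}\ge\frac\epsilon2B_t$ when $1\le i\le T$. Each later term is at least twice the minimum of the preceding $T$ terms. By induction, $B_{t+i}\ge\frac\epsilon2\,2^{\lfloor(i-1)/T\rfloor}B_t$ for $1\le i\le r-t$.

Let $\ell\ge1$ be an integer and put $\Lambda=\ell T+2$. Starting from $B_{t+1}$ and using (11) once more, we obtain
$$B_{t+\Lambda}\ge\tfrac12\epsilon^2\,2^\ell A_t\qquad(0\le t\le r-\Lambda).\tag{12}$$

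**Step 3: growth requires many neurons.** We now use the fact that all neurons in (2) share the same set $\Theta$. Let $\Xi(s)=\#\{\theta\in\Theta:\theta<s\}$. Let $s_t$ be the maximum of $g_j(x)$ over $j\in[m]$ and over the possible values $x$ of $x_t$. Then
$$A_t\ge Q^{-J}\,\Xi(s_t),\qquad B_t\le m\,\Xi(s_t-\alpha).$$
Since $B_t>0$, we have $\Xi(s_t)\ge1$ for $t\ge1$.

Choose $\ell=\lfloor\log_2(2mQ^J/\epsilon^2)\rfloor+1$. For $1\le t\le r-\Lambda$, inequality (12) then gives $\Xi(s_{t+\Lambda}-\alpha)>\Xi(s_t)$. As $\Xi$ is non-decreasing,
$$s_{t+\Lambda}>s_t+\alpha.$$

Every $s_t$ lies within $1.1$ of $\max_jc_j$, because $|w_j\cdot x|\le1.1$ on the data. Hence $\alpha\lfloor(r-1)/\Lambda\rfloor\le2.2$, and so $r=O(\Lambda/\epsilon)=O(\ell/\epsilon^2)$. By the choice of $\ell$,
$$\log_2m\ge\Omega(\epsilon^2r)-\log_2(4Q^J/\epsilon^2).$$
Finally, $r\ge n/Q^J-2$, and $Q$ and $J$ depend only on $\epsilon$. It follows that $m\ge2^{c_\epsilon n}$ for all large $n$. ∎
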